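# A Short Proof of Linear Convergence for Frank-Wolfe with Subsampling Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerdreux, Pedregosa and d'Aspremont showed that the Away-steps Frank-Wolfe algorithm keeps a linear rate when its oracle searches only the active set and a random fraction $\eta$ of the atoms. We give a short, self-contained proof of their theorem. It consists of the usual descent lemma and a one-step estimate for a potential, the suboptimality times an exponential of the size of the active set. For the same algorithm and constants, the proof improves the contraction factor from $1-\eta^2\rho_f$ to $1-\eta\rho_f$. An example shows that this dependence on $\eta$ has the right order.

## 1. Introduction

Consider the problem

$$\underset{x\in\mathcal M}{\text{minimize}}\ f(x),\qquad \mathcal M=\operatorname{conv}(\mathcal A),\tag{OPT}$$

where $f$ is convex and differentiable and $\mathcal M$ is compact. Each iteration of the Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956) optimizes a linear function over the set $\mathcal A$ of *atoms*. When $\mathcal A$ is large, it is cheaper to search a random sample of it.

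Kerdreux, Pedregosa and d'Aspremont (2018), cited below as KPA, studied two methods of this kind: Randomized FW (RFW) and Randomized Away-steps FW (RAFW). Their main result, Theorem 3.1, concerns RAFW with sampling rate $\eta$, started from a combination of $s$ atoms. It states that

$$\mathbb E[h(x_{T+1})]\le(1-\eta^2\rho_f)^{\max\{0,\lfloor (T-s)/2\rfloor\}}\,h(x_0).\tag{1}$$

Here $h$ is the suboptimality and $\rho_f$ is the rate constant of the deterministic method.

The difficulty comes from *drop steps*, which remove an atom from the iterate and may gain almost nothing. A counting argument bounds their number. Under subsampling, however, one must also rule out that the rare good samples are wasted on them. This cannot happen, for a simple reason: if the full oracle would lead to an away step, then every sample leads to that step. A good sample is needed only for FW steps, whose progress is never limited by the weight of an atom.

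**Outline and main contribution.** We turn this observation into a short proof of a stronger form of (1).

- §2 recalls RFW and its sublinear rate, which we reprove for completeness.
- §3 recalls RAFW and states the linear rate, with $\eta$ in place of $\eta^2$.
- §4 applies the result to an example where the order in $\eta$ is attained.

The whole proof of the main theorem is in Appendix B. It starts from the definitions and invokes no earlier convergence result.

### 1.1. Related work

The deterministic theory, including the constants $C_f^A$, $\mu_f^A$ and $\tilde\mu_f$, is due to Lacoste-Julien & Jaggi (2015). Our Lemma 1 condenses their argument (Remark 7 and Theorem 8) and is not new.

The closest work is KPA's own proof of (1), the only one we know. It bounds the probability that the sampled oracle is exact, *conditioned on* the step not being a bad drop step. This takes a Bayes decomposition over three events and is the source of the factor $\eta^2$ (their Lemma 3). An induction on the horizon, over all initial support sizes, then controls a product of random contraction factors.

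We keep two of their ideas. One is to credit progress when the sample contains a best atom. The other is to compare a full gap with the away gap, which they do inside the proof of Lemma 3. We make this comparison the main case distinction. Since it is decided before the sample is drawn, we never condition on the outcome of a step, and their Lemma 3 is not needed. Their induction is replaced by an exponential potential, a standard device, which here encodes the classical count of drop steps.

Other work combines away steps with other kinds of randomness. Goldfarb et al. (2017) use stochastic gradients and a full oracle. On product domains, the linear rate of Osokin et al. (2016) excludes drop steps, and Bomze et al. (2025) handle them by modifying the algorithm. Poirion et al. (2026) restrict the oracle to random subspaces, under assumptions that exclude polytopes.

**Notation.** We assume that $f$ is not constant on $\mathcal M$, since otherwise there is nothing to prove. Fix a solution $x^*$ and set $h(x)=f(x)-f(x^*)$, $h_t=h(x_t)$ and $r_t=-\nabla f(x_t)$. Let

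$$B_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

We write $\mathbf E_t$ for the expectation given everything before the sample of iteration $t$. By convexity, every $x\in\mathcal M$ satisfies

$$h(x)\le\langle-\nabla f(x),x^*-x\rangle\le\max_{a\in\mathcal A}\langle-\nabla f(x),a-x\rangle.\tag{2}$$

## 2. Randomized Frank-Wolfe

The curvature constant $C_f$ is the supremum of $2\gamma^{-2}B_f(x,x+\gamma(y-x))$ over $x,y\in\mathcal M$ and $\gamma\in(0,1]$.

> **Algorithm 1 (RFW, from KPA).** Given $x_0\in\mathcal M$ and $\eta\in(0,1]$, repeat for $t=0,1,\dots$
>
> 1. Draw a fresh sample $\mathcal A_t\subseteq\mathcal A$ that contains each atom with probability $\eta$.
> 2. Let $a_t$ maximize $\langle r_t,\cdot\rangle$ over $\mathcal A_t$.
> 3. Choose $\gamma_t\in[0,1]$ by exact line search (Variant 1), or by clipping $\langle r_t,a_t-x_t\rangle/C_f$ to $[0,1]$ (Variant 2).
> 4. Set $x_{t+1}=x_t+\gamma_t(a_t-x_t)$.

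### 2.1. Analysis

**Theorem 2.1** (KPA). *If $C_f<\infty$, both variants of Algorithm 1 satisfy*

$$\mathbb E[h(x_T)]\le\frac{2(C_f+h(x_0))}{\eta T+2}\qquad\text{for all }T\ge0.$$

**Proof.** Given in Appendix A. ∎

The main theorem does not depend on this result.

## 3. Randomized Away-steps Frank-Wolfe

From now on $\mathcal A$ is finite. The iterate is stored as a convex combination $x_t=\sum_{v\in\mathcal S_t}\alpha_v^{(t)}v$ with positive weights, and $\mathcal S_t\subseteq\mathcal A$ is the *active set*.

> **Algorithm 2 (RAFW, from KPA).** Given $x_0$ with its decomposition and an integer $1\le p\le|\mathcal A|$, repeat for $t=0,1,\dots$
>
> 1. Draw a uniformly random subset $\mathcal A_t$ of $\mathcal A\setminus\mathcal S_t$ of size $\min\{p,|\mathcal A\setminus\mathcal S_t|\}$.
> 2. Let $a_t$ maximize $\langle r_t,\cdot\rangle$ over $\mathcal S_t\cup\mathcal A_t$, and let $v_t$ minimize it over $\mathcal S_t$.
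> 3. If $\langle r_t,a_t-x_t\rangle\ge\langle r_t,x_t-v_t\rangle$, take a *FW step*: $d_t=a_t-x_t$ and $\gamma_{\max}=1$.
> 4. Otherwise take an *away step*: $d_t=x_t-v_t$ and $\gamma_{\max}=\alpha^{(t)}_{v_t}/(1-\alpha^{(t)}_{v_t})$.
> 5. Let $\gamma_t$ minimize $f(x_t+\gamma d_t)$ over $[0,\gamma_{\max}]$, and set $x_{t+1}=x_t+\gamma_td_t$.

If $|\mathcal S_t|=1$, the test in Line 3 succeeds, so Line 4 never divides by zero.

**Updating the support.** The new weights are read off from $x_{t+1}=(1-\gamma_t)x_t+\gamma_ta_t$ or $x_{t+1}=(1+\gamma_t)x_t-\gamma_tv_t$. A FW step therefore adds at most one atom. An away step with $\gamma_t=\gamma_{\max}$, called a *drop step*, removes $v_t$. Any other away step leaves the active set unchanged. In all cases the line search gives $h_{t+1}\le h_t$.

### 3.1. Analysis

The rate involves the away curvature $C_f^A$ and the geometric strong convexity constant $\mu_f^A$. These are the constants used by KPA, and their definitions open Appendix B.

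**Theorem 3.1.** *Let $\mathcal A$ be finite, $C_f^A<\infty$ and $\mu_f^A>0$. Put $\rho_f=\mu_f^A/(4C_f^A)$, $\eta=p/|\mathcal A|$ and $s=|\mathcal S_0|$. For all $T\ge0$, Algorithm 2 satisfies*

$$\mathbb E[h(x_T)]\le(1-\eta\rho_f)^{\max\{0,\,(T+1-s)/2\}}\,h(x_0).\tag{3}$$

*In particular, (1) holds.*

**Proof.** Given in Appendix B. ∎

**Proof sketch.** Let $q=\sqrt{1-\eta\rho_f}$ and $\Phi_t=q^{-|\mathcal S_t|}h_t$. If the away direction beats every FW direction, the sample is irrelevant, and the step either removes an atom or contracts $h_t$. Otherwise the sample yields a best FW direction with probability at least $\eta$. Then $h_t$ contracts by $q^2$ in expectation, while a new atom costs at most $q^{-1}$. In both cases $\mathbf E_t\Phi_{t+1}\le q\Phi_t$.

**Comparison with deterministic convergence rates.** For $\eta=1$ and $s=1$, (3) is the deterministic bound $(1-\rho_f)^{T/2}h_0$ of Lacoste-Julien & Jaggi (2015). In general, an expected error $\varepsilon<h_0$ is reached once

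$$T\ge s-1+\frac{2}{\eta\rho_f}\log\frac{h_0}{\varepsilon}.$$

Each iteration samples at most $\eta|\mathcal A|$ atoms. The resulting bound on the total number of sampled atoms thus has a leading term independent of $\eta$, whereas (1) loses a factor $1/\eta$. This count leaves out the scans of the active set.

**Beyond strong convexity.** The same proof works with the generalized constant $\tilde\mu_f$, also defined in Appendix B.

**Theorem 3.2.** *Let $\mathcal A$ be finite, $0<C_f^A<\infty$ and $\tilde\mu_f>0$, and put $\tilde\rho_f=\tilde\mu_f/(4C_f^A)$. Then (3) holds with $\min\{1/2,\tilde\rho_f\}$ in place of $\rho_f$.*

**Proof.** Given at the end of Appendix B. ∎

Theorem 3.2 of KPA asserts (1) with $\tilde\rho_f$ in place of $\rho_f$. Our statement implies theirs whenever $\eta\tilde\rho_f\le1/2$. Appendix C shows that some restriction on $\tilde\rho_f$ is necessary.

## 4. Application: a least squares problem on the simplex

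Let $\mathcal A=\{e_1,\dots,e_n\}\subset\mathbb R^n$, $f(x)=\frac12(1-\langle e_1,x\rangle)^2$ and $1\le p\le n/2$. Then $B_f(x,y)=\frac12\langle e_1,y-x\rangle^2$. In the notation of Appendix B, for $x\ne e_1$ we have $w(x)=1-\langle e_1,x\rangle$ and $\gamma^A(x,y)=\langle e_1,y-x\rangle$. Hence $C_f^A=\mu_f^A=1$ and $\rho_f=1/4$ for every $n$.

Start at $x_0=e_2$, and let the line search return its smallest minimizer. Until $e_1$ is sampled, $f$ is constant along the chosen direction, so nothing changes. Each sample misses $e_1$ with probability $1-p/(n-1)\ge1-2\eta$. Together with Theorem 3.1, this gives

$$(1-2\eta)^T\,h_0\le\mathbb E[h_T]\le(1-\eta/4)^{T/2}\,h_0.$$

The linear dependence on $\eta$ in (3) is therefore optimal up to an absolute constant.

## 5. Conclusion and future work

The linear rate of RAFW follows from the deterministic descent lemma and one potential. The only property of the sampling that we use is that, given the past, a best atom is searched with probability at least $\eta$. Any other sampling scheme with this property obeys (3). The argument does not cover pairwise steps, whose direction can always depend on the sample, and it would be interesting to find a potential for them.

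## Appendix A. Proof of sublinear convergence for RFW

The one-step estimate follows KPA. We solve the recursion by the standard passage to reciprocals, as in Nesterov (2012).

**Proof of Theorem 2.1.** We may assume $h_0>0$. Put $K=C_f+h_0$. By the definition of $C_f$, both variants satisfy

$$h_{t+1}\le h_t-\gamma\langle r_t,a_t-x_t\rangle+\tfrac12\gamma^2C_f\qquad\text{for all }\gamma\in[0,1].$$

Indeed, Variant 2 minimizes the right side, and line search does at least as well. Taking $\gamma=0$ shows that $h_{t+1}\le h_t\le K$.

With probability at least $\eta$, the sample contains a maximizer of $\langle r_t,\cdot\rangle$ over $\mathcal A$. In that event, (2) and the choice $\gamma=h_t/K$ give $h_{t+1}\le h_t-h_t^2/(2K)$. By Jensen's inequality, $H_t=\mathbb E[h_t]$ satisfies

$$H_{t+1}\le H_t-\frac{\eta H_t^2}{2K}.$$

If $H_T=0$ we are done. Otherwise, dividing by $H_tH_{t+1}$ gives $1/H_{t+1}\ge1/H_t+\eta/(2K)$ for $t<T$. Summing and using $H_0\le K$, we get $1/H_T\ge(2+\eta T)/(2K)$. ∎

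## Appendix B. Proof of linear convergence for RAFW

**Away curvature and geometric strong convexity.** The away curvature is

$$C_f^A=\sup_{x,y,z\in\mathcal M,\ \gamma\in(0,1]}\ \frac{2}{\gamma^2}B_f\big(x,x+\gamma(y-z)\big).$$

As in KPA, this presumes that the convex function $f$ is defined on $\mathcal M+\mathcal M-\mathcal M$. For $x\in\mathcal M$, let

$$w(x)=\min_{\mathcal S}\ \max_{a\in\mathcal A,\ v\in\mathcal S}\langle-\nabla f(x),a-v\rangle,$$

where $\mathcal S$ ranges over all possible active sets of $x$. KPA write this quantity as $\langle-\nabla f(x),s_f(x)-v_f(x)\rangle$.

Call $(x,y)\in\mathcal M^2$ a *descent pair* if $\langle-\nabla f(x),y-x\rangle>0$. In that case $w(x)>0$, because for each $\mathcal S$ the vector $y-x$ is a convex combination of the differences $a-v$. Define

$$\gamma^A(x,y)=\frac{\langle-\nabla f(x),y-x\rangle}{w(x)},\qquad \mu_f^A=\inf\frac{2B_f(x,y)}{\gamma^A(x,y)^2},$$

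with the infimum over all descent pairs. For Theorem 3.2 only, define

$$\tilde\mu_f=\inf\frac{f(y)-f(x)-2\langle\nabla f(x),y-x\rangle}{2\gamma^A(x,y)^2},$$

with the infimum over descent pairs in which $y$ solves (OPT).

**Notation.** Write $C=C_f^A$, $\mu=\mu_f^A$ and $\rho=\rho_f$. Set

$$g_t^{\rm FW}=\max_{a\in\mathcal A}\langle r_t,a-x_t\rangle,\qquad g_t^{\rm A}=\max_{v\in\mathcal S_t}\langle r_t,x_t-v\rangle,\qquad g_t=\max\{g_t^{\rm FW},g_t^{\rm A}\}.$$

All three numbers are determined before $\mathcal A_t$ is drawn.

### B.1. Lemma

**Lemma 1** (after Lacoste-Julien & Jaggi, 2015). *We have $\rho\le1/4$. If $\langle r_t,d_t\rangle=g_t$ and step $t$ is not a drop step, then $h_{t+1}\le(1-\rho)h_t$.*

**Proof.** Since $f$ is convex and not constant on $\mathcal M$, some atom $a$ has $h(a)>0$. Let $b$ maximize $\langle-\nabla f(a),\cdot\rangle$ over $\mathcal A$. By (2), $(a,b)$ is a descent pair, and the choice $\mathcal S=\{a\}$ shows that $\gamma^A(a,b)\ge1$. Hence $\mu\le2B_f(a,b)\le C$, that is, $\rho\le1/4$.

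For the second claim we may assume $h_t>0$. By (2), $(x_t,x^*)$ is a descent pair and $h_t\le g_t$. Let $\theta=\gamma^A(x_t,x^*)$. The choice $\mathcal S=\mathcal S_t$ gives $w(x_t)\le g_t^{\rm FW}+g_t^{\rm A}\le2g_t$, so

$$h_t=\theta\,w(x_t)-B_f(x_t,x^*)\le2\theta g_t-\frac{\mu\theta^2}{2}\le\frac{2g_t^2}{\mu}.\tag{4}$$

Next, $f(x_{t+1})\le f(x_t+\gamma d_t)$ for every $\gamma\in[0,1]$. For a FW step this is the line search. For an away step with $\gamma_t<\gamma_{\max}$, the point $\gamma_t$ is a local, hence global, minimizer of the convex function $\gamma\mapsto f(x_t+\gamma d_t)$ on $[0,\max\{1,\gamma_{\max}\}]$.

Take $\gamma=\min\{1,g_t/C\}$. The definition of $C$, followed by $h_t\le g_t$ and (4), gives

$$h_t-h_{t+1}\ \ge\ \gamma g_t-\frac{\gamma^2C}{2}\ \ge\ \frac{\gamma g_t}{2}\ =\ \min\Big\{\frac{g_t}{2},\frac{g_t^2}{2C}\Big\}\ \ge\ \min\Big\{\frac12,\frac{\mu}{4C}\Big\}h_t.\tag{5}$$

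The last minimum equals $\rho$. ∎

### B.2. Main proof

**Proof of Theorem 3.1.** Let $q=\sqrt{1-\eta\rho}\in(0,1)$ and $\Phi_t=q^{-|\mathcal S_t|}h_t$. We claim that

$$\mathbf E_t\Phi_{t+1}\le q\,\Phi_t.\tag{6}$$

**Case $g_t^{\rm A}>g_t^{\rm FW}$.** Every sample leads to an away step with $\langle r_t,d_t\rangle=g_t$. If it is a drop step, the active set loses an atom and $h_{t+1}\le h_t$, so $\Phi_{t+1}\le q\Phi_t$. Otherwise the active set is unchanged, and Lemma 1 gives $\Phi_{t+1}\le(1-\rho)\Phi_t\le q\Phi_t$.

**Case $g_t^{\rm A}\le g_t^{\rm FW}$.** Fix an atom attaining $g_t^{\rm FW}$. Either it lies in $\mathcal S_t$, or it is sampled with probability $\min\{1,p/|\mathcal A\setminus\mathcal S_t|\}\ge\eta$. Whenever it lies in $\mathcal S_t\cup\mathcal A_t$, the algorithm takes a FW step with $\langle r_t,d_t\rangle=g_t$, and Lemma 1 gives $h_{t+1}\le(1-\rho)h_t$. For every sample we have $h_{t+1}\le h_t$ and $|\mathcal S_{t+1}|\le|\mathcal S_t|+1$. Therefore

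$$\mathbf E_t\Phi_{t+1}\le q^{-|\mathcal S_t|-1}(1-\eta\rho)h_t=q\,\Phi_t.$$

**Conclusion.** This proves (6). Since $|\mathcal S_T|\ge1$,

$$\mathbb E[h_T]\le q\,\mathbb E[\Phi_T]\le q^{T+1}\Phi_0=(1-\eta\rho)^{(T+1-s)/2}h_0.$$

Together with $h_T\le h_0$, this is (3). To obtain (1), apply (3) at time $T+1$ and use $1-\eta\rho\le1-\eta^2\rho\le1$ and $(T+2-s)/2\ge\lfloor(T-s)/2\rfloor$. ∎

**Proof of Theorem 3.2.** With $\theta$ as in Lemma 1, the definition of $\tilde\mu_f$ replaces (4) by

$$h_t\le2\theta\,w(x_t)-2\tilde\mu_f\theta^2\le4\theta g_t-2\tilde\mu_f\theta^2\le\frac{2g_t^2}{\tilde\mu_f}.$$

Then (5) gives the contraction of Lemma 1 with $\rho=\min\{1/2,\tilde\rho_f\}$. The main proof uses only this contraction and $0<\rho<1$, so it applies unchanged. ∎

## Appendix C. A technical issue in previous work

This remark concerns only Theorem 3.2 of KPA, read with the constant $\tilde\mu_f$ used in its proof. Unlike $\mu_f^A$, that constant can exceed $C_f^A$.

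Take $\mathcal A=\{0,1\}\subset\mathbb R$ and $f(x)=8x+x^2/2$, so that $x^*=0$ and $C_f^A=1$. For $x\in(0,1]$ we have $w(x)=8+x$ and $\gamma^A(x,0)=x$. Hence

$$\tilde\mu_f=\inf_{0<x\le1}\Big(\frac4x+\frac34\Big)=\frac{19}{4},\qquad\tilde\rho_f=\frac{19}{16}.$$

For $p=2$, $x_0=1$ and $T=3$, the bound (1) with $\tilde\rho_f$ would read $\mathbb E[h(x_4)]\le-\frac{3}{16}h(x_0)<0$, which is impossible. Capping the rate at $1/2$, as Goldfarb et al. (2017) also do, removes the problem.
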